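# Meta Learning in Bandits near Shared Affine Subspaces: The Exact Order of the Transfer Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a sequence of linear contextual bandit tasks with horizon $n$ whose parameters are drawn from a common distribution. We determine the minimax transfer regret up to absolute constants, with no logarithmic gap. For a task covariance with eigenvalues $\sigma_1,\dots,\sigma_d$, it is $\sqrt n\,\max_w\sum_i\sqrt{\log(1+nw_i\sigma_i)}$, where $w$ ranges over probability vectors. We give two polynomial-time policies. The first attains this rate when the mean and covariance are known. The second learns the shared structure from changing arm sets, with no eigengap, task diversity or lower bound on the design matrices. For tasks near an affine subspace of dimension at least two, it attains the optimal order once the horizon and the number of tasks are polynomially large.

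## 1 Introduction

A recommender system learns what a user likes only by observing reactions to the items it shows. The linear contextual bandit models this situation: each item has a feature vector, and its mean reward is linear in an unknown preference vector. Without further structure, $n$ rounds in dimension $d$ cost a regret of about $d\sqrt n$.

Users resemble each other, so experience with earlier ones should reduce this cost. Bilaj, Dhouib and Maghsudi (2024) model the resemblance by drawing preference vectors from a distribution near a $p$-dimensional affine subspace, with total variance $v$ in the other $q=d-p$ directions. For parameters in the unit ball and a known subspace, their main theorem bounds the expected regret per task by
$$O\Big(\sqrt n\Big[p\log\Big(1+\frac np\Big)+q\log\Big(1+\frac{n\sqrt v}{q}\Big)\Big]\Big).\tag{1}$$
When the subspace is learned, $v$ is replaced by a quantity $Y$ that depends on an eigengap and on the smallest eigenvalue of past design matrices.

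In this work, we show that the exact order is $\sqrt n\,\Psi$, where
$$\Psi:=p\sqrt{\log\Big(1+\frac n{p^2}\Big)}+q\sqrt{\log\Big(1+\frac{nv}{q^2}\Big)}.\tag{2}$$
This follows from matching upper and lower bounds for every covariance spectrum (Theorems 1 and 2). We then give a polynomial-time agent that is told nothing about the subspace. Its total regret over $T$ tasks is
$$O\big(T(\sqrt n\,\Psi+d\log n)\big)+\mathrm{poly}(n,d,\log T)$$
(Theorem 3). Neither an eigengap nor a design eigenvalue appears.

Section 2 discusses earlier results and Section 3 sets up the problem. Section 4 describes how the shared structure is estimated. Sections 5 and 6 present and analyze the two policies, and Section 7 summarizes them. All proofs are in the appendix.

## 2 Related Work

One line of work learns the task distribution. Cella et al. (2020) learn its mean, while Basu et al. (2021) and Peleg et al. (2022) learn a Gaussian prior. The work closest to ours is Bilaj et al. (2024), whose model we adopt. Duong et al. (2024) observe that its bound for a learned subspace can be as large as the bound without transfer.

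A second line assumes exact low rank. For tasks played in parallel, Hu et al. (2021) allow general arm sets and obtain a leading term $\tilde O(\sqrt{dpn})$ per task, and Cella et al. (2023) treat stochastic contexts. For sequential tasks, Qin et al. (2022) assume task diversity. Duong et al. (2024, 2026) remove that assumption. The later paper achieves $\tilde O(Tp\sqrt n+T^{2/3}n^{2/3}d+Td^2+np)$ in polynomial time for a fixed ellipsoidal arm set, and leaves other arm sets open. Their tasks need not be random, and they need fewer tasks than we do for the leading term to dominate. We use independent tasks, but allow changing arm sets and any spectrum.

For a single task, anisotropic ridge regularization exploits a known spectrum at the cost of logarithmic factors (Valko et al., 2014; Jun et al., 2019). Zhu et al. (2026) give covariance-dependent upper and lower bounds for Gaussian priors, again up to logarithms. The exact logarithm is understood in the isotropic case. Li et al. (2019) prove a lower bound of order $d\sqrt{n\log n}$ for large $n$, using arms of geometrically growing length that are chosen jointly with the parameter. Li et al. (2021) nearly match it, and the log-determinant barrier of Foster et al. (2020) gives $O(d\sqrt{n\log n})$. We are not aware of an earlier bound that is sharp up to constants for a general spectrum.

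Our first policy extends the barrier of Foster et al. by weighting each Cholesky pivot separately. The resulting barrier is the logarithm of the classical generalized power function (Faraut and Korányi, 1994). Its estimator uses randomization to remove nuisance directions, as in Krishnamurthy et al. (2018), and is analyzed like the online Newton step (Hazan et al., 2007). Our second policy borrows random exploration tasks from Duong et al. (2024), greedy uncertainty sampling as in Zanette et al. (2021), and leverage capping in the spirit of He et al. (2022). The lower bound combines the growing scales of Li et al. (2019), the link between regret and information on a sphere (Rusmevichientong and Tsitsiklis, 2010), and a van Trees argument (Gill and Levit, 1995).

## 3 Problem Formulation

Each task has a parameter $\theta$, drawn independently from a distribution $\rho$ on the unit ball of $\mathbb R^d$. A norm bound $V>1$ reduces to this case on dividing the rewards by $V$. We write $\mu$ for the mean of $\rho$, $\Sigma_\rho$ for its covariance, and $M=\Sigma_\rho+\mu\mu^\top$.

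In round $k=1,\dots,n$, the agent sees a finite subset $\mathcal A_k$ of the unit ball, picks $x_k\in\mathcal A_k$, and receives $r_k=x_k^\top\theta+\epsilon_k$. The noise is i.i.d., centered and 1-subgaussian, so $\mathbb E\epsilon_k^2\le1$ and $\mathbb E\epsilon_k^4\le16$. The expected transfer regret is
$$\mathcal R(n)=\mathbb E\sum_{k=1}^n\max_{x\in\mathcal A_k}(x-x_k)^\top\theta,$$
and $\mathcal R_t(n)$ denotes its value on the $t$-th task.

We call arm sets *adaptive* if they may depend on $\theta$ and on all past rounds. We call them *predetermined* if the $n$ sets of a task are fixed before its parameter and the agent's coins for it are drawn. Predetermined sets may depend on earlier tasks, and they are still revealed one at a time.

Our theorems hold for general covariances. The following assumption is used only to state their consequences for affine subspaces.

**Assumption 1.** There are an orthogonal projection $P$ of rank $p$, with $1\le p<d$, and a number $v\in[0,1]$ such that $\mathbb E\|(I-P)(\theta-\mu)\|^2\le v$.

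Let $\ell(a)=\log(1+a)$. For $\Sigma\succeq0$ with eigenvalues $\sigma_1\ge\dots\ge\sigma_d$, define
$$\psi(\Sigma)=\max_{w\ge0,\ \sum_iw_i=1}\ \sum_{i=1}^d\sqrt{\ell(nw_i\sigma_i)}.$$
Let $\psi^-(\Sigma)$ be the same quantity with $\sigma_1$ deleted. Let $\mathcal P(\Sigma)$ be the set of distributions on the unit ball with $\Sigma_\rho\preceq\Sigma$. The symbols $\lesssim$ and $\asymp$ hide absolute constants only.

## 4 Covariance Learning

The arms may never reveal some directions, so we cannot estimate $M$ in a fixed norm. We instead keep an estimate $S_t$ that is accurate in the norm needed by the current task. Assume $n\ge2d$ and predetermined arm sets. Fix any $\kappa\ge1$ such that, for all symmetric $Z$,
$$\operatorname{Var}(\theta^\top Z\theta)\le\kappa\,\|\bar M^{1/2}Z\bar M^{1/2}\|_F^2,\qquad\bar M=M+I/n.\tag{3}$$

**Remark 1.** The choice $\kappa=n$ is valid for every $\rho$, because $\mathbb E(\theta^\top Z\theta)^2\le\operatorname{tr}(ZMZ)\le n\operatorname{tr}(Z\bar MZ\bar M)$. If $\mathbb E(y^\top\theta)^4\le c\,(y^\top My)^2$ for all $y$, with $c\ge1$, then $\kappa=cd$ is valid. To see this, diagonalize $\bar M^{1/2}Z\bar M^{1/2}$ and apply Minkowski's inequality.

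Both policies use recursive least squares. Given a weight matrix $Q\succeq0$ and an observation $\zeta$, the update of a pair $(B,\hat\vartheta)$ is
$$B'=B+Q,\qquad\hat\vartheta'=\hat\vartheta+B'^{-1}(\zeta-Q\hat\vartheta).\tag{4}$$

**Probe arms.** Let $\eta=n^{-4}$ and $\tau=2d\,\ell(n^5)$. In every task, starting from $K_0=\eta I$, the agent computes
$$\xi_k\in\arg\max_{x\in\mathcal A_k}\|x\|_{K_{k-1}^{-1}},\qquad K_k=K_{k-1}+\xi_k\xi_k^\top,$$
breaking ties by a fixed rule. Round $k$ is *fresh* if $\|\xi_k\|_{K_{k-1}^{-1}}>1$. The elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) gives
$$\sum_k\min\{1,\|\xi_k\|^2_{K_{k-1}^{-1}}\}\le2\log\frac{\det K_n}{\det K_0}\le\tau.\tag{5}$$

**The norm of a task.** For $C\succeq0$, let $\mathcal Q_C$ be the operator $Z\mapsto CZC$ on symmetric matrices with the Frobenius inner product. It is positive semidefinite and nondecreasing in $C$, since $C\otimes C$ is. Start from $S_1=0$ and the identity operator $\mathcal B_0$. In task $t$, put
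$$C(0)=0,\qquad C(k)=\big(S_t+I/n+(\tau K_k)^{-1}\big)^{-1}\quad(k=1,\dots,n),$$
and interpolate linearly between integers. Let $k_t$ be the largest real $k\in[0,n]$ with
$$\operatorname{tr}(\mathcal B_{t-1}^{-1}\mathcal Q_{C(k)})\le\frac1{144\kappa},\tag{6}$$
and set $C_t=C(k_t)$. Since $C(k)$ is nondecreasing, the agent can tell in round $k$ whether $k\le k_t$.

**Exploration tasks.** With probability $n^{-1/2}$, the agent spends the whole task playing the probe arms. Let $\Xi\in\mathbb R^{n\times d}$ have rows $\xi_k^\top$, let $r$ be the reward vector, and write $K=K_n$. Since $n\ge2d$, there is an orthogonal projection $O$ of rank $d$ with $O\Xi=0$. Set
$$\hat M=K^{-1}\Xi^\top\Big(rr^\top-\frac{\|Or\|^2}{d}I\Big)\Xi K^{-1}.\tag{7}$$
The subtracted term removes the unknown noise variance. The agent applies (4) to $(\mathcal B_{t-1},S_t)$ with $Q=\mathcal Q_{C_t}$ and $\zeta=\mathcal Q_{C_t}\hat M$. This gives $\mathcal B_t$ and a new estimate, which is projected in the $\mathcal B_t$-norm onto $\{S\succeq0:\operatorname{tr}S\le1\}$ to obtain $S_{t+1}$. In all other tasks, the pair is unchanged.

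## 5 Meta Learning with a Known Covariance

### 5.1 Basics of the Log-Determinant Barrier

The policy of Foster et al. (2020) draws an arm from the distribution that maximizes the estimated reward plus a multiple of the log-determinant of its covariance. Suppose direction $i$ contributes $\ell_i$ to the regression error. A single barrier weight then leads to a bound of the form $\sqrt{nd\sum_i\ell_i}$, whereas our target is $\sqrt n\sum_i\sqrt{\ell_i}$. The two differ when the $\ell_i$ are unequal, as they are near a subspace.

### 5.2 A Barrier with Graded Weights

The policy $\mathrm{GB}(m,S)$ takes a center $m$ with $\|m\|\le1$ and a matrix $0\preceq S\preceq I$. It represents an arm $x$ by $z=S^{1/2}x$, and starts from $A_0=0$, $B_0=2I$ and $\hat\vartheta_1=0$.

In round $k$, work in an orthonormal eigenbasis of $A_{k-1}$ with eigenvalues $a_1\ge\dots\ge a_d$. Set
$$\gamma_i=1/\max\{1,\sqrt{\ell(a_i)}\},\qquad\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_d).$$
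Let $\Pi_k$ project onto the coordinates with $\gamma_i<1$, which come first.

For a distribution $\pi$ on $\mathcal A_k$, let $G_\pi=\mathbb E_\pi zz^\top$. Let $L_\pi$ be the lower triangular Cholesky factor of $G_\pi+I/n$. The agent draws $x_k$ from
$$\pi_k\in\arg\max_\pi\ \sqrt n\,\mathbb E_\pi\big[x^\top m+z^\top\hat\vartheta_k\big]+\sum_i\gamma_i^{-1}\log\big((L_\pi)_{ii}^2\big).\tag{8}$$
With $G_k=G_{\pi_k}$ and $L=L_{\pi_k}$, define
$$W_k=L\Gamma L^\top,\qquad U_k=L\Gamma L^{-1},\qquad Q_k=W_k-(I-\Pi_k)/n.$$
All of these are regarded as operators on $\mathbb R^d$, so they can be added across rounds.

The agent sets $A_k=A_{k-1}+G_k$. It obtains $(B_k,\hat\vartheta_{k+1})$ from (4) with $Q=Q_k$ and
$$\zeta_k=U_kz_k(r_k-x_k^\top m).$$
The role of the triangular matrix $U_k$ is to keep errors in heavily sampled directions from being charged at the weight of the other directions.

### 5.3 Analysis

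We begin with one step of least squares.

**Lemma 1.** Let $B\succ0$ and $0\preceq Q\preceq B$, and suppose $\mathbb E\zeta=Q(\vartheta+b)$. With $e=\hat\vartheta-\vartheta$, the update (4) satisfies
$$\mathbb E\|\hat\vartheta'-\vartheta\|_{B'}^2\le\|e\|_B^2-\tfrac14\|e\|_Q^2+\tfrac32\|b\|_Q^2+\operatorname{tr}(B'^{-1}\operatorname{Cov}\zeta).$$

For the next three lemmas, fix $\theta$ and any decomposition $\theta=m+S^{1/2}\vartheta+u$. The arm sets may be adaptive. Define
$$e_k=\hat\vartheta_k-\vartheta,\qquad\omega_k=\max_{x\in\mathcal A_k}|x^\top u|,\qquad\Omega=\sum_k\omega_k^2,$$
$$\varphi(a)=\min\{\ell(a),\sqrt{\ell(a)}\},\qquad\Phi=\operatorname{tr}\varphi(A_n).$$

**Lemma 2.** The conditional expected regret in round $k$ is at most
$$\frac2{\sqrt n}\operatorname{tr}(W_k^{-1}G_k)+\frac{\sqrt n}2\|e_k\|_{W_k}^2+2\omega_k.$$

The next lemma is the main step. It bounds both the cost of exploration and the cost of noise by $\Phi$, although the eigenbasis changes every round.

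**Lemma 3.** On every trajectory, $0\preceq Q_k\preceq2I$ for all $k$, and
$$\sum_k\operatorname{tr}(W_k^{-1}G_k)\le23n\Phi,\qquad\sum_k\operatorname{tr}(B_k^{-1}U_kG_kU_k^\top)\le24\Phi.$$

Together these give a bound in which $\Phi$ takes the place of the usual $\log\det(I+A_n)$.

**Lemma 4.** The expected regret of $\mathrm{GB}(m,S)$ over at most $n$ rounds is at most
$$\sqrt n\,\big(320\,\mathbb E\Phi+8\|\vartheta\|^2+4\,\mathbb E\Omega+2\sqrt{\mathbb E\Omega}\big).$$

It remains to relate these quantities to the spectrum.

**Lemma 5.** Let $\Sigma\succeq0$.

(a) If $S,R,\bar A\succeq0$, $S\preceq\Sigma+R$ and $\operatorname{tr}\bar A\le n$, then $\operatorname{tr}\varphi(S^{1/2}\bar AS^{1/2})\le\psi(\Sigma)+\operatorname{tr}(\bar AR)$.

(b) If $\lambda>0$ and $\lambda\ge2\psi(\Sigma)$, then $\operatorname{tr}\big(\Sigma(\Sigma+\frac\lambda nI)^{-1}\big)\le2\psi(\Sigma)$.

**Theorem 1.** Let $\operatorname{tr}\Sigma\le2$ and $S=\frac15\big(\Sigma+\frac{2\psi(\Sigma)}nI\big)$. For every $\rho\in\mathcal P(\Sigma)$ and all adaptive arm sets, $\mathrm{GB}(\mu,S)$ satisfies
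$$\mathcal R(n)\le600\sqrt n\,\psi(\Sigma).$$

No agent improves on this by more than a constant factor, even if it knows $\rho$.

**Theorem 2.** Let $d\ge2$ and $\operatorname{tr}\Sigma\le2$, and let the noise be standard Gaussian.

(a) There are a centered $\rho\in\mathcal P(\Sigma)$ and a deterministic sequence of arm sets such that every agent, even one that knows both, has $\mathcal R(n)\ge\frac1{20}\sqrt n\,\psi^-(\Sigma)$.

(b) There are $\rho\in\mathcal P(\Sigma)$ and arm sets depending only on the observed history such that every agent has $\mathcal R(n)\ge\frac1{66}\sqrt n\,\psi(\Sigma)$.

**Corollary 1.** Under Assumption 1, with $P,\mu,v$ known and adaptive arm sets, the minimax transfer regret lies between $\sqrt n\,\Psi/100$ and $600\sqrt n\,\Psi$, for all $n,p,q,v$.

**Remark 2.** Since $\sqrt{\ell(x^2)}\le2\ell(x)$, we have $\Psi\le2p\,\ell(\sqrt n/p)+2q\,\ell(\sqrt{nv}/q)$. So our bound is never worse than (1), up to a constant. For constant $p$, $q=\sqrt n$ and $v=1/n$, bound (1) is linear in $n$, while the true order is $\sqrt{n\log n}$.

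## 6 Meta Learning with an Unknown Covariance

### 6.1 The Graded Barrier with a Learned Covariance

Outside exploration tasks, the agent uses $S_t$ in place of $\Sigma$, with a regularization level chosen from past tasks. For $k_t\ge1$ and $\lambda\ge1$, define
$$R_t=(\tau K_{\lfloor k_t\rfloor})^{-1},\qquad F_t(\lambda)=\Big(S_t+\frac\lambda nI+R_t\Big)^{-1},\qquad h_t(\lambda)=\operatorname{tr}(S_tF_t(\lambda))\in[0,d].$$
Put $h_t=0$ if $k_t<1$. Let
$$\lambda_t=\min\Big\{\lambda\in\{1,2,4,\dots\}:\sum_{s<t}h_s(\lambda)\le\lambda t\Big\},\tag{9}$$
so that $\lambda_t<2d\le n$.

On the rounds $k\le k_t$ that are not fresh, the agent runs $\mathrm{GB}\big(0,\frac12(S_t+\frac{\lambda_t}nI)\big)$. On the fresh ones it plays arbitrarily. On the rounds $k>k_t$ it runs a new copy of $\mathrm{GB}(0,I)$.

### 6.2 Analysis

We measure the estimation error by $\mathcal E_t=\|C_t^{1/2}(S_t-M)C_t^{1/2}\|_F$.

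**Lemma 6.** For every $T\ge1$,
$$\mathbb E\sum_{t\le T}\mathcal E_t^2\lesssim\frac{T\log n}{n^2}+\sqrt n\,d^2(d^2+\kappa)\log^3(nT),$$
$$\mathbb E\,\#\{t\le T:k_t<n\}\lesssim\sqrt n\,d^2\kappa\log(nT).$$

**Theorem 3.** Let $n\ge2d$, let the arm sets be predetermined, and let $\kappa$ satisfy (3), for instance $\kappa=n$. The agent above uses only $n,d,\kappa$, and for every $T\ge1$ it satisfies
$$\sum_{t=1}^T\mathcal R_t(n)\lesssim T\Big(\sqrt n\,\big(\psi(M)+1\big)+d\log n\Big)+nd^3(d^2+\kappa)\log^4(nT).$$
Moreover, $\psi(M)\le\psi(\Sigma_\rho)+\sqrt{\ell(n)}$. Under Assumption 1, $\psi(M)+1\le3\Psi$.

The lower bound in Theorem 2(a) uses predetermined arm sets, so it applies in the same model.

**Corollary 2.** In the setting of Theorem 3, suppose $p\ge2$, $n\ge d^2\log n$ and $T\ge n^{3/2}d^3\log^4(nT)$. Under Assumption 1 with $P,\mu,p,v$ all unknown, the minimax value of $\frac1T\sum_t\mathcal R_t(n)$ is $\asymp\sqrt n\,\Psi$. The agent with $\kappa=n$ attains it.

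Under the fourth-moment condition of Remark 1 with constant $c$, the upper bound needs only $T\ge\sqrt n\,d^5\log^4(nT)$.

**Remark 3.** The quantity $Y$ of Bilaj et al. (2024) is at least $d\,\ell(n^2/d)/\lambda_{\min}$. Here $\lambda_{\min}\le n/d+1/n$, by the trace of their ridge design matrix. For $n\ge2d$, this gives $Y\ge d^2/(2n)$ and hence $n\sqrt Y/q\ge\sqrt{n/2}$. Their bound for a learned subspace is therefore of order at least $d\sqrt n\,\ell(n/d)$, however many tasks have been seen. For $v=0$, the per-task bound in Theorem 3 falls to $O(p\sqrt{n\log n}+d\log n)$.

## 7 Algorithms

**Algorithm 1: Meta learning with the graded barrier.** Initialize $S_1=0$ and $\mathcal B_0=\mathrm{Id}$. For each task $t$:

1. Compute $\lambda_t$ by (9). As arm sets arrive, compute the probe arms and test (6).
2. With probability $n^{-1/2}$, play the probe arms throughout, form (7), and update the estimate as in Section 4.
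3. Otherwise, play as in Section 6.1.
4. Record $h_t(\lambda)$ for the powers of two below $2d$.

**Algorithm 2: One round of $\mathrm{GB}(m,S)$.**

1. Diagonalize $A_{k-1}$ and compute $\Gamma$ and $\Pi_k$.
2. Solve (8), draw $x_k\sim\pi_k$, and observe $r_k$.
3. Set $A_k=A_{k-1}+G_k$ and apply (4) with $(Q_k,\zeta_k)$.

Problem (8) is concave. Indeed, with $\gamma_{d+1}^{-1}:=0$, its barrier equals $\sum_j(\gamma_j^{-1}-\gamma_{j+1}^{-1})\log\det H_{[j]}$. Here $H_{[j]}$ is the leading $j\times j$ block of $G_\pi+I/n$, and the coefficients are nonnegative. The projection in Section 4 is also a convex program.

The proofs use exact solutions. An error $\delta$ in the optimality condition (10) below adds $\delta\sqrt n$ to the regret of a task. An error $t^{-2}$ in the squared distance after projection does not affect Lemma 6. Both accuracies are reached with a number of arithmetic operations polynomial in $n$, $d$, $|\mathcal A_k|$, $\log t$ and $\log(1/\delta)$.

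## 8 Discussion and Outlook

The spectrum of the task covariance determines the minimax transfer regret up to constants. Near an affine subspace, the same order can be reached efficiently without knowing the subspace.

Three questions remain. We do not claim that the additive terms in Theorem 3 are optimal. That theorem assumes predetermined arm sets, whereas Theorem 1 allows adaptive ones. Finally, we have not tuned the constants or tested the policies empirically.

## A Notations

| Notation | Meaning |
|---|---|
| $\ell(a)$, $\varphi(a)$ | $\log(1+a)$ and $\min\{\ell(a),\sqrt{\ell(a)}\}$ |
| $\psi$, $\psi^-$, $\Psi$ | Spectral rate, the rate without the top eigenvalue, and the subspace rate (2) |
| $G_k$, $A_k$ | Second moment of $z$ under $\pi_k$, and its running sum |
| $\Phi$ | $\operatorname{tr}\varphi(A_n)$ |
| $M$, $S_t$ | Second moment of $\rho$ and its estimate |
| $K_k$, $\tau$ | Probe design matrix and the bound in (5) |
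| $C_t$, $\mathcal E_t$ | Matrix defining the norm of task $t$, and the error of $S_t$ in that norm |
| $\lVert x\rVert_A^2$ | $x^\top Ax$ |

We repeatedly use the following fact. If $f$ is nondecreasing and 1-Lipschitz, $A,R\succeq0$ and $0\preceq A'\preceq A+R$, then
$$\operatorname{tr}f(A')\le\operatorname{tr}f(A)+\operatorname{tr}R.\tag{$*$}$$
Indeed, ordered eigenvalues are monotone in the matrix, and adding $R$ raises their sum by $\operatorname{tr}R$. The function $\varphi$ is concave, nondecreasing and 1-Lipschitz.

## B Proof of Theorem 1

**Proof of Lemma 1.** Let $y=e-b$. The new error has mean $e-B'^{-1}Qy$, so its expected squared $B'$-norm is
$$\|e\|_B^2+\|e\|_Q^2-2e^\top Qy+\|Qy\|_{B'^{-1}}^2+\operatorname{tr}(B'^{-1}\operatorname{Cov}\zeta).$$
We have $\|e\|_Q^2-2e^\top Qy=\|b\|_Q^2-\|y\|_Q^2$. Since $Q\preceq B'/2$, we also have $\|Qy\|^2_{B'^{-1}}\le\frac12\|y\|_Q^2$. The inequality $\|y\|_Q^2\ge\frac12\|e\|_Q^2-\|b\|_Q^2$ completes the proof. ∎

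**Proof of Lemma 2.** Drop the index $k$ and write $H=G+I/n=LL^\top$. Differentiating this identity gives $(L^{-1}\,dH\,L^{-\top})_{ii}=2\,dL_{ii}/L_{ii}$. The gradient of the barrier with respect to $H$ is therefore $L^{-\top}\Gamma^{-1}L^{-1}=W^{-1}$.

Let $\hat r(x)=x^\top m+z^\top\hat\vartheta$. The derivative of (8) from $\pi$ towards any point mass is nonpositive, so
$$\sqrt n\,\big(\hat r(x)-\mathbb E_\pi\hat r\big)+\|z\|_{W^{-1}}^2\le\operatorname{tr}(W^{-1}G)\qquad\text{for all }x\in\mathcal A.\tag{10}$$
The true mean reward is $x^\top\theta=\hat r(x)-z^\top e+x^\top u$. Let $z^*$ represent an optimal arm and let $\bar z=\mathbb E_\pi z$. By (10), $\sqrt n$ times the regret is at most
$$\operatorname{tr}(W^{-1}G)-\|z^*\|_{W^{-1}}^2-\sqrt n\,(z^*-\bar z)^\top e+2\sqrt n\,\omega.$$
Apply $\sqrt n\,|z^\top e|\le\|z\|^2_{W^{-1}}+\frac n4\|e\|_W^2$ to $z^*$ and to $\bar z$. Jensen's inequality gives $\|\bar z\|^2_{W^{-1}}\le\operatorname{tr}(W^{-1}G)$, and the claim follows. ∎

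**Proof of Lemma 3.**

*Step 1: decomposition into layers.* Fix a round, drop its index, and let $G'=G+\Pi/n$. The range of $I-\Pi$ is spanned by the last coordinates. It is invariant under $L$, and $\Gamma$ is the identity on it. Hence $U(I-\Pi)=I-\Pi$. Since $G'=H-(I-\Pi)/n$, we get
$$UG'=Q,\qquad UG'U^\top=L\Gamma^2L^\top-(I-\Pi)/n.\tag{11}$$

For $g\in(0,1]$, let $E_g$ project onto the coordinates with $\gamma_i\ge g$, and put
$$G^g=LE_gL^\top-(I-\Pi)/n.$$
Note that $E_1=I-\Pi$. The matrix $LE_1L^\top$ is supported on the last block, where it equals a Schur complement of $H\succeq I/n$. Thus
$$0\preceq G^1\preceq G^g\preceq G'\preceq2I,$$
and $G^g$ is nonincreasing in $g$. From $\Gamma=\int_0^1E_g\,dg$ and $\Gamma^2=\int_0^12gE_g\,dg$, we obtain
$$Q=\int_0^1G^g\,dg,\qquad UG'U^\top=\int_0^12g\,G^g\,dg,\qquad 0\preceq gG^g\preceq Q\preceq G'.\tag{12}$$
This proves the first claim.

Because $L$ is lower triangular, the columns selected by $E_g$ are supported on the rows selected by $E_g$. Therefore $\operatorname{tr}(LE_gL^\top)\le\operatorname{tr}(E_gH)$, and
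$$\operatorname{tr}G^g\le\operatorname{tr}(E_gG)+\operatorname{tr}\Pi/n.\tag{13}$$

*Step 2: a trace potential.* Let $s=\exp(g^{-2})-1\ge1$. In round $k$, $E_{k,g}$ is the spectral projection of $A_{k-1}$ on $[0,s]$. Put $D=sI+A_{k-1}$ and $f(a)=sa/(s+a)$. Since $G_k\preceq D$, we have $D^{-1}-(D+G_k)^{-1}\succeq\frac12D^{-1}G_kD^{-1}$. Hence
$$\operatorname{tr}f(A_k)-\operatorname{tr}f(A_{k-1})\ge\frac{s^2}2\operatorname{tr}(D^{-2}G_k)\ge\frac18\operatorname{tr}(E_{k,g}G_k).$$
Also $f(a)\le\min\{a,s\}\le(1+s)\frac a{1+a}\le(1+s)\varphi(a)$. Summing over $k$ gives
$$\sum_k\operatorname{tr}(E_{k,g}G_k)\le8(1+s)\Phi.\tag{14}$$

*Step 3: the cost of exploration.* We have $\operatorname{tr}(W^{-1}G)=\sum_i\gamma_i^{-1}(L^{-1}GL^{-\top})_{ii}$. Since $L_{ii}^2\le G_{ii}+1/n$,
$$(L^{-1}GL^{-\top})_{ii}=1-\tfrac1n(L^{-1}L^{-\top})_{ii}\le1-\frac1{nL_{ii}^2}\le\min\{1,nG_{ii}\}.$$
If $\gamma_i<1$, then $\gamma_i^{-1}=\varphi(a_i)>1$. These coordinates contribute at most $\operatorname{tr}\varphi(A_{k-1})\le\Phi$, and likewise $\operatorname{tr}\Pi_k\le\Phi$. The other coordinates contribute at most $n\operatorname{tr}(E_{k,1}G_k)$. By (14) with $g=1$, the sum over $k$ is at most $(1+8\exp(1))\,n\Phi\le23n\Phi$.

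*Step 4: the cost of noise.* Let $A_k^g=\sum_{l\le k}G_l^g$. By (12), $B_k\succeq g(I+A_k^g)$. Using $G_k\preceq G_k'$, then (12), then concavity of $\log\det$,
$$\sum_k\operatorname{tr}(B_k^{-1}U_kG_kU_k^\top)\le2\int_0^1\sum_k\operatorname{tr}\big((I+A_k^g)^{-1}G_k^g\big)\,dg\le2\int_0^1\operatorname{tr}\ell(A_n^g)\,dg.$$
Let $\chi_g(a)=\min\{\ell(a),g^{-2}\}$, so that $\ell(a)\le\chi_g(a)+a/(1+s)$. We bound the two parts separately.

- Since $A_n^g\preceq A_n+\sum_k\Pi_k/n$, inequality $(*)$ gives $\operatorname{tr}\chi_g(A_n^g)\le\operatorname{tr}\chi_g(A_n)+\Phi$.
- By (13) and (14), $\operatorname{tr}A_n^g/(1+s)\le9\Phi$.

Finally, $\int_0^1\chi_g(a)\,dg$ equals $\ell(a)$ if $\ell(a)\le1$, and $2\sqrt{\ell(a)}-1$ otherwise. In both cases it is at most $2\varphi(a)$. The total is at most $2(2+1+9)\Phi=24\Phi$. ∎

**Proof of Lemma 4.** A shorter run can be completed with arm sets $\{0\}$, which change neither the regret nor $\Phi$ nor $\Omega$. So assume there are $n$ rounds.

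Condition on the past and on $\mathcal A_k$. Then $\mathbb E\zeta_k=U_k(G_k'\vartheta+\beta)$, where $\beta=\mathbb E_{\pi_k}[z\,x^\top u]-\Pi_k\vartheta/n$. By Cauchy–Schwarz, for all $y$,
$$|y^\top\beta|\le\|y\|_{G_k'}\big(\omega_k^2+\|\vartheta\|^2/n\big)^{1/2}.$$
Hence $\beta=G_k'b$ for some $b$ with $\|b\|^2_{G_k'}\le\omega_k^2+\|\vartheta\|^2/n$. By (11) and (12), $\mathbb E\zeta_k=Q_k(\vartheta+b)$, and $\|b\|^2_{Q_k}$ obeys the same bound.

Since $\mathbb E[(r_k-x_k^\top m)^2\mid x_k]\le5$, we have $\operatorname{Cov}\zeta_k\preceq5U_kG_kU_k^\top$. Also $Q_k\preceq2I\preceq B_{k-1}$, so Lemma 1 applies. Sum it over the rounds and use Lemma 3. With
$$\mathcal D=\tfrac72\|\vartheta\|^2+\tfrac32\mathbb E\Omega+120\,\mathbb E\Phi,$$
we obtain $\sum_k\mathbb E\|e_k\|^2_{Q_k}\le4\mathcal D$, and $2\mathbb E\|e_k\|^2\le\mathbb E\|e_k\|_{B_{k-1}}^2\le\mathcal D$ for each $k$.

As $W_k\preceq Q_k+I/n$, it follows that $\sum_k\mathbb E\|e_k\|_{W_k}^2\le\frac92\mathcal D$. By Lemmas 2 and 3, the expected regret is at most $\sqrt n\,\big(46\,\mathbb E\Phi+\frac94\mathcal D+2\sqrt{\mathbb E\Omega}\big)$, which gives the claim. ∎

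**Proof of Lemma 5.** (a) The matrices $S^{1/2}\bar AS^{1/2}$ and $\bar A^{1/2}S\bar A^{1/2}$ have the same eigenvalues. By $(*)$, the left side is therefore at most $\operatorname{tr}\varphi(\Sigma^{1/2}\bar A\Sigma^{1/2})+\operatorname{tr}(\bar AR)$. In an eigenbasis of $\Sigma$, concavity of $\varphi$ bounds the first term by $\sum_i\varphi(\sigma_i\bar A_{ii})\le\psi(\Sigma)$.

(b) Assume $\Sigma\ne0$. The decreasing function $f(\lambda)=\sum_in\sigma_i/(n\sigma_i+\lambda)$ has a fixed point $\lambda_*>0$. Let $t_i\in[0,1]$ be its summands at $\lambda_*$, and take $w_i=t_i/\lambda_*$. Then $\sum_iw_i=1$ and $nw_i\sigma_i\ge t_i^2$. Hence $\psi(\Sigma)\ge\sum_it_i/2=\lambda_*/2$. For $\lambda\ge2\psi(\Sigma)$, we get $f(\lambda)\le\lambda_*\le2\psi(\Sigma)$. ∎

**Proof of Theorem 1.** Write $\psi=\psi(\Sigma)$. If $\Sigma=0$, apply Lemma 4 with $\vartheta=u=0$. Otherwise, Cauchy–Schwarz gives $0<\psi\le\sqrt{2n}$, so $0\prec S\preceq I$. Take $u=0$ and $\vartheta=S^{-1/2}(\theta-\mu)$. By Lemma 5(b),
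$$\mathbb E\|\vartheta\|^2\le\operatorname{tr}(S^{-1}\Sigma)\le10\psi.\tag{15}$$
Lemma 5(a), with $\bar A=\sum_k\mathbb E_{\pi_k}xx^\top$ and $R=\frac{2\psi}{5n}I$, gives $\Phi\le\frac75\psi$. Lemma 4 now yields $\mathcal R(n)\le528\sqrt n\,\psi$. ∎

## C Proof of Theorem 2 and Corollary 1

We work in an eigenbasis of $\Sigma$. By conditioning on the agent's random seed, we may assume that the agent is deterministic.

**Proof of Theorem 2(a).** Group the coordinates into pairs $(2j-1,2j)$, and set a leftover coordinate to zero. Choose a probability vector $(w_j)$ maximizing $\sum_j\sqrt{\ell(nw_j\sigma_{2j})}$. Since $\sigma_{2j+1}\le\sigma_{2j}$, the maximum is at least $\psi^-(\Sigma)/2$.

Draw the pairs of $\theta$ independently, with pair $j$ uniform on the circle of radius $\sqrt{\sigma_{2j}}$. Then $\|\theta\|^2\le\operatorname{tr}\Sigma/2\le1$ and $\Sigma_\rho\preceq\Sigma$. The arm set in round $k$ is a product of centered discs, where disc $j$ has radius
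$$\sqrt{w_j}\,\exp\big(-\Lambda_j(n-k)/n\big),\qquad\Lambda_j=\tfrac12\ell(nw_j\sigma_{2j}).$$
It lies in the unit ball, and the regret is a sum over the pairs.

Fix a pair with $a=nw_j\sigma_{2j}>0$ and drop the index $j$. Write its parameter as $\sqrt{\sigma_{2j}}\,c(\alpha)$, where $c(\alpha)=(\cos\alpha,\sin\alpha)$. Let $y_k$ be $\sqrt{\sigma_{2j}}$ times the corresponding component of $x_k$. Then
$$\|y_k\|\le b_k:=b_0\exp(\Lambda k/n),\qquad b_0=\sqrt{\frac a{n(1+a)}}.$$
The expected regret of this pair in round $k$ is $\Delta_k=b_k-\mathbb E\,y_k^\top c(\alpha)$. The vectors $c$ and $c'=dc/d\alpha$ are orthonormal, so
$$\mathbb E(y_k^\top c')^2\le\mathbb E\big[b_k^2-(y_k^\top c)^2\big]\le2b_k\Delta_k.\tag{16}$$

The derivative in $\alpha$ of the log-density of $(r_1,\dots,r_{k-1})$ is $\Upsilon_k=\sum_{l<k}\epsilon_l\,y_l^\top c'(\alpha)$. This is a martingale, so (16) gives $\mathbb E\Upsilon_k^2\le2\sum_{l<k}b_l\Delta_l$.

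The vector $y_k$ is a function of those rewards, and $c''=-c$. Integration by parts over the circle therefore gives $\mathbb E[y_k^\top c]=\mathbb E[y_k^\top c'\,\Upsilon_k]$. By Cauchy–Schwarz,
$$(b_k-\Delta_k)^2\le4b_k\Delta_k\sum_{l<k}b_l\Delta_l,\qquad\text{and hence}\qquad\frac1{\Delta_k}\le\frac2{b_k}+4\sum_{l<k}\frac{b_l}{b_k}\Delta_l.$$

Let $\Delta=\sum_k\Delta_k$ and $\bar\Lambda=\max\{1,\Lambda\}$. Sum the last inequality over $k$. Using $\sum_{k=1}^n\exp(-\Lambda k/n)\le n/\bar\Lambda$ and $\sum_k1/\Delta_k\ge n^2/\Delta$, we get
$$n\bar\Lambda\le2\Delta/b_0+4\Delta^2.$$
Thus $\Delta\ge\min\{n\bar\Lambda b_0/4,\sqrt{n\bar\Lambda/8}\}$. Since $nb_0^2=1-\exp(-2\Lambda)\ge\frac12\min\{1,\Lambda\}$, this gives $\Delta\ge\frac18\sqrt{n\,\ell(a)}$.

Summing over the pairs yields $\mathcal R(n)\ge\sqrt n\,\psi^-(\Sigma)/16$. To make the arm sets finite, replace each disc by the vertices of a fine inscribed polygon. This only restricts the agent and lowers the optimal rewards by an arbitrarily small amount. So the bound holds with the constant $1/20$. ∎

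**Proof of Theorem 2(b).** We have $\psi\le\psi^-+\sqrt{\ell(n\sigma_1)}$. In view of (a), it suffices to give an instance with regret at least $\sqrt{n\,\ell(n\sigma_1)}/46$, and then take the harder of the two instances. Assume $\sigma_1>0$.

Let $\theta_1$ be uniform on $[-h,h]$, where $h=\sqrt{\sigma_1}/2$. Let $\theta_2=1/2$, and let the other coordinates vanish. This distribution belongs to $\mathcal P(\Sigma)$. Put
$$\Lambda=\tfrac12\ell(n\sigma_1),\qquad b_k^2=\frac\Lambda{4n\sigma_1}\exp\big(\Lambda(k-1)/n\big).$$
Since $\Lambda\exp(\Lambda)\le\exp(2\Lambda)-1$, we have $b_k\le1/2$.

Let $m_k$ be the posterior mean of $\theta_1$ before round $k$. Offer the two arms $\pm b_k(1,-2m_k,0,\dots,0)$, which lie in the unit ball. Their mean rewards are $\pm b_k(\theta_1-m_k)$. Whichever arm is played has conditional expected reward zero, so the expected regret of the round is $b_k\,\mathbb E|\theta_1-m_k|$.

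Let $\delta=h\exp(-\Lambda(k-1)/(2n))\le h$. The laws of the history under $\theta_1=s$ and $\theta_1=s+\delta$ have KL divergence $\frac{\delta^2}2\sum_{l<k}b_l^2\le\frac1{32}$. By Pinsker's inequality,
$$\mathbb E_s|m_k-s|+\mathbb E_{s+\delta}|m_k-s-\delta|\ge\delta/2.$$
Integrating over $s\in[-h,0]$ gives $\mathbb E|\theta_1-m_k|\ge\delta/8$. Each round therefore costs at least $\frac1{32}\sqrt{\Lambda/n}$. The total is at least $\sqrt{n\,\ell(n\sigma_1)}/46$. ∎

**Proof of Corollary 1.** The function $f(x)=\sqrt{\ell(x^2)}$ is increasing and concave on $[0,\infty)$. Indeed, with $s=\ell(x^2)$, we have $f'(x)^2=\exp(-s)(1-\exp(-s))/s$, which decreases in $s$.

By Jensen's inequality and Cauchy–Schwarz, a group of $j$ eigenvalues with sum at most $\sigma$ contributes at most $jf(\sqrt{n\sigma}/j)$ to $\psi$. Let $\bar\Sigma=P/p+v(I-P)/q$. Under Assumption 1, the $q$ smallest eigenvalues of $\Sigma_\rho$ sum to at most $v$, and the others sum to at most 1. Consequently,
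$$\psi(\Sigma_\rho)\le\Psi,\qquad\Psi/\sqrt2\le\psi(\bar\Sigma)\le\Psi,\qquad\sqrt{\ell(n)}\le pf(\sqrt n/p)\le\Psi.\tag{17}$$
The lower bound on $\psi(\bar\Sigma)$ uses the weights $1/(2p)$ and $1/(2q)$ on the two blocks.

Run the policy of Theorem 1 with $\bar\Sigma$. Its matrix $S^{-1}$ is a positive combination of $P$ and $I-P$, so Assumption 1 implies (15). That was the only use of $\rho\in\mathcal P(\Sigma)$ in the proof, so the upper bound follows.

Every member of $\mathcal P(\bar\Sigma)$ satisfies Assumption 1. Theorem 2(b) and (17) therefore give the lower bound. ∎

## D Proof of Theorem 3 and Corollary 2

Let $\mathcal F_t$ be generated by the first $t-1$ tasks and the arm sets of task $t$. The probe arms and the quantities $S_t,\mathcal B_{t-1},C_t,k_t,\lambda_t,\mathcal E_t$ are $\mathcal F_t$-measurable. The parameter, the noise and the exploration coin of task $t$ are independent of each other and of $\mathcal F_t$.

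**Proof of Lemma 6.** Condition on $\mathcal F_t$ and on task $t$ being an exploration task. Write $C=C_t$, and note that
$$C\preceq(S_t+I/n)^{-1}\preceq nI,\qquad C\preceq\tau K.$$

*Bias.* Let $J=K^{-1}\Xi^\top\Xi=I-\eta K^{-1}$, so that $0\preceq J\preceq I$. Since $Or=O\epsilon$, we have $\mathbb E\hat M=JMJ$. Moreover,
$$JMJ-M=(J-I)MJ+M(J-I),\qquad\|C^{1/2}(J-I)\|^2\le\tau\eta.$$
Using $\|M\|_F\le1$ and $2d\le n$,
$$\|C^{1/2}(JMJ-M)C^{1/2}\|_F^2\le4\tau\eta n\le\frac{4\,\ell(n^5)}{n^2}\le4.\tag{18}$$

*Variance.* Let $Z$ be symmetric with $\|Z\|_F=1$. Put $y=C^{1/2}J\theta$ and $N=C^{1/2}K^{-1}\Xi^\top$, so that $\|N\|^2\le\tau$. Then
$$\langle Z,C^{1/2}\hat MC^{1/2}\rangle=y^\top Zy+2y^\top ZN\epsilon+\epsilon^\top\Big(N^\top ZN-\frac{\operatorname{tr}(N^\top ZN)}dO\Big)\epsilon.$$
Let $\beta=\|C^{1/2}J\bar MJC^{1/2}\|$. From $J\bar MJ\preceq(S_t+I/n)+(M-S_t)+(JMJ-M)$ and (18), we get $\beta\le3+\mathcal E_t$. We bound the variances of the three terms in turn.

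- By (3), the first is at most $\kappa\beta^2$.
- The second is at most $4\tau\,\mathbb E\|Zy\|^2\le4\tau\beta$.
- The matrix in the third term has Frobenius norm at most $2\tau$, because $N^\top ZN$ has rank at most $d$ and Frobenius norm at most $\tau$. For symmetric $D$, independence and $\mathbb E\epsilon_k^4\le16$ give $\operatorname{Var}(\epsilon^\top D\epsilon)\le16\|D\|_F^2$. So the third variance is at most $64\tau^2$.

The variance of the sum is therefore at most
$$3(\kappa\beta^2+4\tau\beta+64\tau^2)\le9\kappa\beta^2+198\tau^2\le200(\tau^2+\kappa)+18\kappa\mathcal E_t^2=:\nu_t.$$
Hence $\operatorname{Cov}(\mathcal Q_C\hat M)\preceq\nu_t\mathcal Q_C$.

*Summation.* Let $\delta_t=\operatorname{tr}(\mathcal B_{t-1}^{-1}\mathcal Q_{C_t})\le1/(144\kappa)$. In particular, $\mathcal Q_{C_t}\preceq\mathcal B_{t-1}$. Put $X_t=\|S_t-M\|^2_{\mathcal B_{t-1}}$, so that $X_1\le1$.

Projection onto a convex set containing $M$ cannot increase the distance to $M$. Lemma 1, together with $18\kappa\delta_t\le1/8$, thus gives
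$$\mathbb E[X_{t+1}-X_t\mid\mathcal F_t]\le\frac1{\sqrt n}\Big(-\frac18\mathcal E_t^2+\frac{6\,\ell(n^5)}{n^2}+200(\tau^2+\kappa)\delta_t\Big).\tag{19}$$

An exploration task raises $\log\det\mathcal B$ by at least $\ell(\delta_t)\ge\delta_t/2$. Since $\|\mathcal Q_{C_t}\|\le n^2$, we have $\log\det\mathcal B_T\le d^2\ell(Tn^2)$. Therefore
$$\mathbb E\sum_{t\le T}\delta_t\le2\sqrt n\,d^2\,\ell(Tn^2).$$
Summing (19) and using $\tau\lesssim d\log n$ proves the first claim. If $k_t<n$, then $\delta_t=1/(144\kappa)$ by continuity, which proves the second. ∎

**Proof of Theorem 3.** Put
$$\bar\psi=3\psi(M)+1,\qquad N_T=\sqrt n\,d^3(d^2+\kappa)\log^3(nT),\qquad\mathcal H_t=4d\sum_{s\le t}\mathcal E_s^2.$$
By Lemma 6 and $d\le n$,
$$\mathbb E\mathcal H_t\lesssim\frac{t\log n}n+N_T\qquad(t\le T).\tag{20}$$

*Step 1: rounds that do not use the estimate.* Every round costs at most 2. Exploration tasks thus cost at most $2T\sqrt n$ in expectation. By (5), fresh rounds cost at most $2\tau T$.

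By Lemma 4 with $\vartheta=\theta$ and $u=0$, each run of $\mathrm{GB}(0,I)$ costs $\lesssim d\sqrt{n\,\ell(n)}$. By Lemma 6, these runs together cost $\lesssim\sqrt n\,N_T$.

*Step 2: the remaining rounds of one task.* Condition on $\mathcal F_t$ and suppose $k_t\ge1$. By (5), the non-fresh rounds $k\le k_t$ satisfy
$$\sum_k\max_{x\in\mathcal A_k}\|x\|_{R_t}^2\le1.\tag{21}$$
For $\lambda\ge1$, the matrix $F=F_t(\lambda)$ satisfies $F\preceq C_t$. Hence
$$\|F^{1/2}(S_t-M)F^{1/2}\|_F\le\mathcal E_t,\qquad|\operatorname{tr}(MF)-h_t(\lambda)|\le\sqrt d\,\mathcal E_t\le1+d\mathcal E_t^2.\tag{22}$$

Take $\lambda=\lambda_t$ and $S=\frac12(S_t+\frac\lambda nI)$. Set $\vartheta=2S^{1/2}F\theta$ and $u=R_tF\theta$. Then
$$\theta=S^{1/2}\vartheta+u,\qquad\tfrac12\|\vartheta\|^2+\|u\|^2_{R_t^{-1}}=\theta^\top F\theta.$$
By (21), $\Omega\le\|u\|_{R_t^{-1}}^2$.

It remains to bound $\Phi$. If $\mathcal E_t\le1/2$, then (22) gives $S_t-M\preceq\frac12F^{-1}$, which implies $S\preceq M+\frac\lambda nI+R_t$. Lemma 5(a) and (21) then give $\Phi\le\psi(M)+\lambda+1$. If $\mathcal E_t>1/2$, then $\Phi\le d\sqrt{\ell(n)}\le4d\mathcal E_t^2\sqrt{\ell(n)}$.

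Apply Lemma 4, average over $\theta$, and use (22). In both cases, the conditional expected regret of these rounds is
$$\lesssim\sqrt n\,\Big(\bar\psi+\lambda_t+h_t(\lambda_t)+d\mathcal E_t^2\sqrt{\ell(n)}\Big).\tag{23}$$

*Step 3: the regularization level.* We claim that
$$h_t(\lambda)\le\bar\psi+4d\mathcal E_t^2\qquad\text{for all }\lambda\ge\bar\psi.\tag{24}$$
This is clear if $k_t<1$ or $\mathcal E_t>1/2$. Otherwise, (22) gives $M+\frac\lambda nI\preceq\frac32F_t(\lambda)^{-1}$. By Lemma 5(b), $\operatorname{tr}(MF_t(\lambda))\le3\psi(M)$, and (22) yields (24).

Suppose $\lambda_t\ge4\bar\psi$. Then $\lambda_t/2$ was rejected in (9), so (24) gives $\lambda_tt/2<\bar\psi t+\mathcal H_t$. It follows that $\lambda_tt\le4\mathcal H_t$. Thus
$$\sum_{t\le T}\lambda_t\le4\bar\psi T+4\sum_{t\le T}\mathcal H_t/t.$$

Now fix a value $\lambda$ that is used, and let $t'\le T$ be the last task with $\lambda_{t'}=\lambda$. By (9),
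$$\sum_{t\le T:\ \lambda_t=\lambda}h_t(\lambda)\le\lambda t'+d.$$
The values below $4\bar\psi$ sum to at most $8\bar\psi$. Every other value has $\lambda t'\le4\mathcal H_T$, and at most $\log_2(4d)$ values occur. Hence
$$\sum_{t\le T}h_t(\lambda_t)\le8\bar\psi T+(4\mathcal H_T+d)\log_2(4d).$$

Insert both bounds into (23), and use (20) and $\log^2n\lesssim n$. The rounds of Step 2 cost
$$\lesssim\sqrt n\,\big(T\bar\psi+N_T\log(nT)\big)$$
in total. Together with Step 1, this proves the regret bound.

Finally, $M$ is a rank-one perturbation of $\Sigma_\rho$ and $\|M\|\le1$. Eigenvalue interlacing gives $\psi(M)\le\psi(\Sigma_\rho)+\sqrt{\ell(n)}$. Under Assumption 1, (17) and $\ell(n)\ge1$ give $\psi(M)+1\le3\Psi$. ∎

**Proof of Corollary 2.** The hypotheses and (17) give $d\log n\le\sqrt{n\log n}\le\sqrt n\,\Psi$ and $d^2\le n$. With $\kappa=n$, the last term in Theorem 3 is $\lesssim T\sqrt n$. This proves the upper bound.

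For the lower bound, use the instance of Theorem 2(a) for $\bar\Sigma$ in every task. Earlier tasks are independent of the current one, so they act only as a random seed. Each task therefore costs at least $\sqrt n\,\psi^-(\bar\Sigma)/20$.

After the top eigenvalue of $\bar\Sigma$ is deleted, at least $p-1\ge p/2$ eigenvalues equal to $1/p$ remain. By (17), $\psi^-(\bar\Sigma)\ge\frac12\sqrt{\ell(n)}$. Hence
$$\Psi/\sqrt2\le\psi(\bar\Sigma)\le\psi^-(\bar\Sigma)+\sqrt{\ell(n)}\le3\psi^-(\bar\Sigma),$$
which completes the proof. ∎
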